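# A short convergence proof for the saddle-point dynamics of augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies the projected saddle-point dynamics of a Lagrangian augmented with a penalty on constraint violation. The objective and the inequality constraints are convex and continuously differentiable, and the equality constraints are affine. The penalty is nonnegative, convex, continuously differentiable, and zero exactly on the feasible set. We show that, if a primal-dual optimizer exists, then every trajectory converges to one. This contains the convergence theorem of Cherukuri, Domínguez-García, and Cortés, without its strict complementary slackness hypothesis. The proof differentiates two functions along a single trajectory and shows that the speed has zero time average. It needs no invariance principle, no description of limit sets, and no Lipschitz continuity of the gradients. The same argument applies when the primal variable is projected onto a closed convex set.**

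## I. Introduction

Saddle-point dynamics are attractive for optimization over networks because they inherit the sparsity of the problem. When the objective is not strictly convex, however, their trajectories may oscillate forever. This is a concern in power dispatch, where the cost does not depend on flows or phase angles. The work [1] removes the oscillations by adding to the Lagrangian a penalty on constraint violation. Its main result, [1, Theorem A.2], and its power flow version, [1, Theorem 4.1], assert convergence to a primal-dual optimizer under strict complementary slackness. The proofs are omitted there. Our aim is to give a proof that is short and uses only calculus, convexity, and compactness.

*Literature review:* The study of saddle-point dynamics goes back to [2], which uses the distance to a saddle point as a Lyapunov function. Under strict convexity, convergence is established in [3], [4], [5]. Without strict convexity, there are broadly three approaches.

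The first applies an invariance principle and then identifies the invariant set. The closest work to ours is [6], whose Theorem 3 is the simplest proof we know for the dynamics considered here. It treats the quadratic penalty, under strict complementary slackness and without primal projection. The argument starts from an invariance principle for projected systems, which relies on continuous dependence on initial conditions. It then characterizes the zero-dissipation set, using the equality case of the gradient inequality for convex functions with Lipschitz gradient. Finally, it reduces the dynamics on that set to a linear system and solves this system by a singular value decomposition. The authors ask whether their strict complementarity assumption can be relaxed. The certificates of [7] also rest on an invariance principle.

The second approach [8] shows that the flow acts by isometries on its limit set and, through the faces of the domain, that the limiting solutions satisfy linear equations. This theory applies to several modifications of the Lagrangian, including a penalty method, and does not require strict complementarity. It assumes a twice continuously differentiable saddle function, a property that the penalties in [1] generally lack.

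The third approach [9] obtains a strict Lyapunov function by adding the augmented Lagrangian to the squared distance to the saddle points. There, inequality constraints are handled by an exact penalty, so the dynamics has no projected multipliers. From [9] we take the idea of differentiating the augmented Lagrangian along the flow.

*Statement of contributions:* We consider continuously differentiable convex problems that have a primal-dual optimizer, together with any nonnegative, convex, continuously differentiable penalty that vanishes exactly on the feasible set. We prove that every trajectory converges to a primal-dual optimizer. The first step of the proof is the classical distance estimate [2], [4], and the last is the standard argument for Fejér monotone trajectories, cf. [10].

Our contribution is the step in between, which replaces the whole analysis of invariant sets. A multiplier can grow only as fast as its constraint is violated. Being nonnegative, it can lose no more than its initial value plus what it has gained. The multipliers therefore have zero average speed, and the derivative of the augmented Lagrangian transfers this property to the primal variable.

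We obtain both results of [1] mentioned above without strict complementary slackness, which is therefore also unnecessary for the convergence result of [6]. We then extend the proof to projected primal variables, which covers [1, Theorem 4.3].

## II. Preliminaries

This section fixes our notation and collects the properties of projections that we use.

*1) Notation:* We write $\|\cdot\|$ and $\|\cdot\|_1$ for the 2-norm and the 1-norm, and $(u;w)$ for the concatenation of two vectors. For $a\in\mathbb R$ and $b\ge 0$, let $[a]^+=\max\{0,a\}$, and let $[a]_b^+$ equal $a$ if $b>0$ and $[a]^+$ if $b=0$. In both cases,

$$a\le [a]_b^+\le [a]^+,\qquad b\,[a]_b^+=b\,a. \tag{1}$$

These operations, and inequalities, apply to vectors componentwise.

*2) Trajectories:* A *trajectory* is a Caratheodory solution on $[0,\infty)$. That is, it is a locally absolutely continuous curve that stays in the domain of the vector field and satisfies the differential equation almost everywhere. The composition of a trajectory with a continuously differentiable function is locally absolutely continuous and obeys the chain rule almost everywhere.

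*3) Projection onto a convex set:* The following is needed only from Section IV-B on. For a closed convex set $\mathcal K\subset\mathbb R^n$, $x\in\mathcal K$, and $\xi\in\mathbb R^n$, let

$$\Pi_{\mathcal K}(x,\xi)=\lim_{\delta\to0^+}\frac{\mathrm{proj}_{\mathcal K}(x+\delta\xi)-x}{\delta}.$$

The vector $w=\Pi_{\mathcal K}(x,\xi)$ is the projection of $\xi$ onto the tangent cone of $\mathcal K$ at $x$, so $\xi-w$ lies in the normal cone and is orthogonal to $w$ [11, Chapter III]. In formulas,

$$(u-x)^\top(\xi-w)\le0\ \text{ for all }u\in\mathcal K,\qquad \xi^\top w=\|w\|^2. \tag{2}$$

## III. Problem Statement

Consider the optimization problem

$$\text{minimize }\ f(x)\qquad\text{subject to }\ h(x)\le0,\quad Ax=b, \tag{3}$$

where $f:\mathbb R^n\to\mathbb R$ and the components of $h:\mathbb R^n\to\mathbb R^m$ are convex and continuously differentiable, $A\in\mathbb R^{p\times n}$, and $b\in\mathbb R^p$. Either type of constraint may be absent. We group the multipliers $\lambda\in\mathbb R^m_{\ge0}$ and $\mu\in\mathbb R^p$ as $y=(\lambda;\mu)$, and set $z=(x;y)$ and $r(x)=(h(x);Ax-b)$. The Lagrangian is

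$$L(x,y)=f(x)+y^\top r(x).$$

As in [1], the *primal-dual optimizers* of (3) are the points $z_*$ that satisfy the Karush-Kuhn-Tucker conditions

$$\nabla_xL(x_*,y_*)=0, \tag{4a}$$

$$h(x_*)\le0,\quad Ax_*=b,\quad \lambda_*\ge0,\quad \lambda_*^\top h(x_*)=0. \tag{4b}$$

By (4b) and the convexity of $L(\cdot,y_*)$, such a point satisfies

$$L(x_*,y)\le f(x_*)=L(x_*,y_*)\le L(x,y_*) \tag{5}$$

for all $x$ and all $y$ with $\lambda\ge0$.

A *penalty* for (3) is a convex, continuously differentiable function $P:\mathbb R^n\to\mathbb R_{\ge0}$ that vanishes exactly on the feasible set. Feasible points minimize $P$, so $\nabla P$ also vanishes there. The *augmented Lagrangian* is $L_{\text{aug}}(x,y)=L(x,y)+P(x)$. Its saddle-point dynamics on $\mathbb R^n\times\mathbb R^m_{\ge0}\times\mathbb R^p$ is

$$\dot x=-\nabla_xL_{\text{aug}}(x,y), \tag{6a}$$

$$\dot\lambda=[h(x)]_\lambda^+, \tag{6b}$$

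$$\dot\mu=Ax-b. \tag{6c}$$

Our objective is to show that every trajectory of (6) converges to a solution of (4).

*Remark 3.1: (Existence of trajectories):* The vector field in (6) is the negative of the least-norm selection of a maximal monotone operator. Hence exactly one trajectory starts at each point of the domain, see [12, Theorem 3.1] and [5]. The proofs below apply to any given trajectory and do not use this fact. •

## IV. Convergence Analysis

In this section, we first prove the main result and then adapt the proof to a projected primal variable.

### A. Saddle-point dynamics for augmented Lagrangian

**Theorem 4.1:** *(Asymptotic convergence of (6)):* Let $f$, $h$, and the penalty $P$ be as in Section III, and assume that (3) has a primal-dual optimizer. Then, every trajectory of (6) converges to a primal-dual optimizer of (3).

*Proof:* Fix a trajectory $t\mapsto z(t)$. Relations involving time derivatives are understood to hold almost everywhere. By (1) and (6b),

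$$h(x)\le\dot\lambda\le[h(x)]^+,\qquad \lambda^\top\dot\lambda=\lambda^\top h(x). \tag{7}$$

*Step 1: The distance to each optimizer is nonincreasing.* Let $z_*$ be any primal-dual optimizer. The convexity of $L_{\text{aug}}(\cdot,y)$ gives the first inequality below, and (6c), (7), and $\lambda_*\ge0$ give the second:

$$\begin{aligned}
(x-x_*)^\top\dot x&\le L_{\text{aug}}(x_*,y)-L_{\text{aug}}(x,y),\\
(y-y_*)^\top\dot y&\le (y-y_*)^\top r(x)=L_{\text{aug}}(x,y)-L_{\text{aug}}(x,y_*).
\end{aligned}$$

Adding them, and using $P(x_*)=0$ and (5), we get

$$\frac{d}{dt}\,\frac12\|z-z_*\|^2\le L(x_*,y)-L(x,y_*)-P(x)\le-P(x). \tag{8}$$

In particular, the trajectory is bounded and $\int_0^\infty P(x(t))\,dt<\infty$.

*Step 2: The average speed is zero.* Let $v(x)=\|[h(x)]^+\|_1+\|Ax-b\|_1$ be the constraint violation, and let $\mathcal S$ be a compact set containing all the points $x(t)$. For each $\epsilon>0$, the penalty is positive on the compact set $\{x\in\mathcal S\mid v(x)\ge\epsilon\}$, so $v\le\epsilon+C_\epsilon P$ on $\mathcal S$ for some constant $C_\epsilon$. Since $P(x(t))$ is integrable and $\epsilon$ is arbitrary,

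$$\int_0^Tv(x)\,dt=o(T)\quad\text{as }T\to\infty. \tag{9}$$

By (7), we have $|\dot\lambda_i|=2[\dot\lambda_i]^+-\dot\lambda_i\le2[h_i(x)]^+-\dot\lambda_i$. Summing over $i$, adding $\|\dot\mu\|_1=\|Ax-b\|_1$, integrating, and using $\lambda(T)\ge0$, we obtain

$$\int_0^T\|\dot y\|_1\,dt\le2\int_0^Tv(x)\,dt+\|\lambda(0)\|_1=o(T). \tag{10}$$

The chain rule gives $\frac{d}{dt}L_{\text{aug}}(z)=-\|\dot x\|^2+r(x)^\top\dot y$. Both $L_{\text{aug}}$ and $r$ are bounded along the trajectory. Hence, for some constant $M$,

$$\int_0^T\|\dot x\|^2\,dt\le M+M\int_0^T\|\dot y\|_1\,dt=o(T). \tag{11}$$

*Step 3: Some limit point is an optimizer.* By (10) and (11), there are times $t_k\to\infty$ at which (6) holds and such that $\dot z(t_k)\to0$. Passing to a subsequence, $z(t_k)$ converges to a point $\bar z$ with $\bar\lambda\ge0$. Taking limits in (6a), (6c), and (7) yields

$$\nabla_xL_{\text{aug}}(\bar z)=0,\quad A\bar x=b,\quad h(\bar x)\le0,\quad\bar\lambda^\top h(\bar x)=0.$$

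Thus $\bar x$ is feasible, so $\nabla P(\bar x)=0$ and $\bar z$ satisfies (4). By (8) with $z_*=\bar z$, the distance $\|z(t)-\bar z\|$ is nonincreasing. It tends to zero along $t_k$, and therefore $z(t)\to\bar z$. ∎

The next result is [1, Theorem A.2] without strict complementary slackness and without the condition $\nabla^2\phi>0$.

**Corollary 4.2:** *(Convergence with transformed constraints):* Let $f$ and $g_1,\dots,g_m$ be convex and continuously differentiable on $\mathbb R^n$. Let $\phi:\mathbb R\to\mathbb R$ be convex, increasing, and continuously differentiable, with $\phi(0)=0$. Assume that the problem of minimizing $f(x)$ subject to $\phi(g(x))\le0$ and $Ax=b$ has a primal-dual optimizer. Then, every trajectory of the saddle-point dynamics for

$$f(x)+\lambda^\top\phi(g(x))+\mu^\top(Ax-b)+\|Ax-b\|^2+\|[\phi(g(x))]^+\|^2,$$

which is the system (A.13) of [1], converges to a primal-dual optimizer of that problem.

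*Proof:* The maps $\phi$ and $s\mapsto([s]^+)^2$ are convex, nondecreasing, and continuously differentiable. Hence each $h_i=\phi\circ g_i$ is convex and continuously differentiable, and $P(x)=\|Ax-b\|^2+\|[h(x)]^+\|^2$ is a penalty. Theorem 4.1 applies. ∎

*Remark 4.3: (Role of the penalty):* The fact that $P$ is positive at infeasible points is used only to derive (9), and it cannot be dropped. In the example of [6], with $f(x)=-x$ and $h(x)=x$, the choice $P=0$ gives $\dot x=1-\lambda$ and $\dot\lambda=x$ near the optimizer $(0,1)$. Every small circle around this point is then a periodic orbit. •

### B. Saddle-point dynamics with projected primal variable

We now add to (3) the constraint $x\in\mathcal K$, with $\mathcal K$ closed and convex, and enforce it by projection. The functions $L$ and $P$ are unchanged, and (6a) becomes

$$\dot x=\Pi_{\mathcal K}\big(x,-\nabla_xL_{\text{aug}}(x,y)\big),\qquad x\in\mathcal K. \tag{12}$$

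The primal-dual optimizers are now the points that satisfy (4b) and

$$x_*\in\mathcal K,\qquad (u-x_*)^\top\nabla_xL(x_*,y_*)\ge0\ \text{ for all }u\in\mathcal K. \tag{13}$$

For such points, (5) holds for all $x\in\mathcal K$, so $x_*$ solves the constrained problem.

**Theorem 4.4:** *(Asymptotic convergence with primal projection):* Let $f$, $h$, and $P$ be as in Section III, let $\mathcal K$ be closed and convex, and assume that some point satisfies (4b) and (13). Then, every trajectory of (12), (6b), (6c) converges to such a point.

*Proof:* By (2), along the trajectory,

$$(u-x)^\top\big(\nabla_xL_{\text{aug}}(z)+\dot x\big)\ge0\ \text{ for all }u\in\mathcal K,\qquad \nabla_xL_{\text{aug}}(z)^\top\dot x=-\|\dot x\|^2. \tag{14}$$

The proof of Theorem 4.1 uses (6a) once in each step, and (14) replaces it each time. In Step 1, the choice $u=x_*$ gives $(x-x_*)^\top\dot x\le(x_*-x)^\top\nabla_xL_{\text{aug}}(z)$, and convexity yields the same bound as before. In Step 2, the identity in (14) gives the same formula for $\frac{d}{dt}L_{\text{aug}}(z)$. In Step 3, we have $\bar x\in\mathcal K$, and taking limits along $t_k$ in the inequality in (14) gives (13) at $\bar z$, because $\nabla P(\bar x)=0$. The rest of the proof is unchanged. ∎

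## V. Application to Linearized Optimal Power Flow

The linearized optimal power flow ($\ell$OPF) problem of [1] has the form

$$\text{minimize }\ c(\Delta u)\qquad\text{subject to }\ A_1\Delta x\le b_1,\quad A_2\Delta x=b_2. \tag{15}$$

Here $\Delta x=(\Delta u;\Delta\theta;\Delta f)$ collects the changes in generation, phase angles, and flows, and the inequalities include upper and lower bounds on $\Delta u$. The cost $c$ is convex and continuously differentiable. We take it to be defined on the whole space, extending each generator cost to negative generation by its tangent line at zero if necessary.

If (15) is feasible, then it has a primal-dual optimizer. Indeed, the feasible values of $\Delta u$ form a compact polyhedron, so the minimum is attained, and multipliers exist because the constraints are affine [13, Section 5.2.3].

Two algorithms are proposed in [1]. The first is (6) with

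$$h(\Delta x)=A_1\Delta x-b_1,\qquad P(\Delta x)=\sum_i\big(e^{[h_i(\Delta x)]^+}-1\big)^2+\|A_2\Delta x-b_2\|^2. \tag{16}$$

The exponential appears in the penalty but not in the multiplier term, so we appeal to Theorem 4.1 and not to Corollary 4.2. The second algorithm is (12), (6c), with no dualized inequalities and with

$$\mathcal K=\{\Delta x\mid A_1\Delta x\le b_1\},\qquad P(\Delta x)=\tfrac12\|A_2\Delta x-b_2\|^2. \tag{17}$$

In both cases $f=c$, $A=A_2$, and $b=b_2$. The next result contains [1, Theorems 4.1 and 4.3].

**Corollary 5.1:** *(Convergence for the $\ell$OPF problem):* Assume that (15) is feasible. Then,

(i) every trajectory of the first algorithm converges to a primal-dual optimizer of (15);

(ii) every trajectory of the second algorithm is bounded and converges to a point whose component $\Delta x$ solves (15).

*Proof:* The map $s\mapsto(e^{[s]^+}-1)^2$ vanishes exactly for $s\le0$, and its derivative $2e^{[s]^+}(e^{[s]^+}-1)$ is continuous and nondecreasing. Hence $P$ in (16) is a penalty, and (i) follows from Theorem 4.1.

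For (ii), let $(\Delta x_*,\lambda_*,\mu_*)$ be a primal-dual optimizer of (15). The gradient in $\Delta x$ of $c(\Delta u)+\mu_*^\top(A_2\Delta x-b_2)$ at $\Delta x_*$ equals $-A_1^\top\lambda_*$. For every $w\in\mathcal K$, complementary slackness gives

$$-(w-\Delta x_*)^\top A_1^\top\lambda_*=\lambda_*^\top(b_1-A_1w)\ge0.$$

Thus $(\Delta x_*,\mu_*)$ satisfies (4b) and (13) for the data (17), and Theorem 4.4 applies. ∎

## VI. Conclusions

We have shown that the saddle-point dynamics of an augmented Lagrangian converges to a primal-dual optimizer whenever one exists, for continuously differentiable convex data and penalties that vanish exactly on the feasible set. The penalty makes the average constraint violation vanish. This forces the average speed to vanish, first for the multipliers and then for the primal variable, and the monotonicity of the distance to optimizers completes the proof. Because the argument follows a single trajectory, it would be interesting to see whether it extends to asynchronous or noisy implementations, where invariance principles are harder to apply.
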